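# A Summable Regret Bound and the Minimax Rate for a Multi-Armed Bandit Governed by a Finite State Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $N$-armed bandit whose unknown mean losses depend on the observed state of an uncontrolled finite Markov chain. For a stationary ergodic chain with state probabilities $q_i$ and nonnegative losses with second moments at most $\sigma^2$, Nazin and Miller bounded $\sqrt T$ times the excess mean loss at one prescribed horizon $T$ by $\sigma\sqrt{2N\ln N}\sum_i\sqrt{q_i}$. We give a randomized strategy, using only $N$ and $\sigma$, for which the *sum* of these quantities over all horizons $T=1,2,4,\dots$ is $O(\sigma\sqrt N\sum_i\sqrt{q_i})$. If the states and the horizon are exogenous, the same strategy is minimax up to an absolute constant for each of their joint laws, stationary or not. The minimax regret then has order $\sigma\sum_i\sup_{n\ge N}\sqrt{N/n}\;\mathbb E\min(\tau_i,n)$, where $\tau_i$ is the number of visits to state $i$. Both results extend to signed losses with a known bound on a moment of known order $p\in(1,2]$, with constants depending on $p$.

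## I. INTRODUCTION

In communication networks and other resource allocation systems, the cost of a decision often depends on an operating regime that the controller observes but cannot change. A simple model is a multi-armed bandit whose mean losses are switched by a finite Markov chain. The controller must learn a good action for every state, without knowing how often that state will occur.

Nazin and Miller [1] treated this problem by mirror descent, extending the single-state result of [2]. They considered $K$ states, $N$ controls, a stationary ergodic chain, and nonnegative losses with second moments at most $\sigma^2$. For the time-mean loss $\Phi_T$ and the optimal mean loss $A_{\min}$ they proved

$$\mathbb E\Phi_T-A_{\min}\le\sigma\sqrt{\frac{2N\ln N}{T}}\sum_{i=1}^K\sqrt{q_i}.\tag{1}$$

Their algorithm is tuned with $\sigma$, $T$ and the stationary probabilities $q_i$.

Results for a single state already improve (1). For bounded losses, the logarithm was removed in [3], and [4], [5] do not need the horizon. For losses with a moment of order $p\in(1,2]$, the lower bound $\Omega(\sigma N^{1-1/p}T^{1/p})$ on the regret [6] is attained in [7], [8]. Adaptation to unknown moments is studied in [8]–[10]. For nonnegative losses and exogenous states, running the horizon-free algorithm of [8] in each state gives regret

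$$O\Big(\sigma\sum_{i=1}^K\mathbb E\min\big\{\tau_i,\;N^{1-1/p}\tau_i^{1/p}\big\}\Big),\tag{2}$$

where $\tau_i$ is the number of visits to state $i$. This is the best earlier gap-free guarantee that we know.

Bound (2) charges each value of $\tau_i$ with the regret of the losses that are worst for that value. However, the matrix of mean losses is the same for all values of $\tau_i$. We show that, against a suitable strategy, one matrix can be maximally difficult on only a bounded number of time scales, whatever $N$ is. For $p=2$ this gives two results.

- For a stationary chain, the order $\sigma\sqrt N\sum_i\sqrt{q_i}$ bounds the sum of the normalized excess losses over all dyadic horizons. From (2) one obtains this order only for each term.
- For exogenous states, we determine the minimax regret up to an absolute constant for every chain, initial distribution and horizon distribution. It can be smaller than (2) by an unbounded factor.

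The case $K=1$ of the second result covers every discount sequence that decreases to zero. General discounting is classical in Bayesian bandit theory [11], and [12] gives a recent Bayesian guarantee for the number of mistakes. Random horizons under full information were studied in [13]. The closest criterion to ours is the sum of squared one-step Bayesian regrets in [14], which also controls all horizons by one number. We have not found either of the above results in the literature, even for $K=1$.

Section II describes the model, and Section III states the results. The strategy is defined in Section IV. Section V compares the bounds on examples, and Section VI concludes. All proofs are in the Appendix.

*Notation.* We fix $p\in(1,2]$ and put $\alpha\triangleq1-1/p$. The case considered in [1] is $p=2$, $\alpha=1/2$. We write $x_+=\max(x,0)$ and $\psi(x)=\max\{-1,\min(x,1)\}$. A minimum over the empty set is $+\infty$.

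## II. STATEMENT OF PROBLEM

### A. Preliminaries

At each time $t=1,2,\dots$ the controller observes a state $z_t\in\{1,\dots,K\}$, applies a control $u_t\in\{1,\dots,N\}$, and observes a real loss $\xi_t$. Here $K\ge1$ and $N\ge2$. All randomization of the controller comes from a seed drawn at the start. Let $\mathscr F_t$ be generated by the seed, by $(z_s,u_s,\xi_s)_{s\le t}$, and by $z_{t+1}$.

The following assumptions are used throughout.

**A1.** $\mathbb E(\xi_t\mid\mathscr F_{t-1})=a_{z_tu_t}$ for an unknown matrix $\|a_{i\ell}\|$ with entries in $[-\sigma,\sigma]$.

**A2.** $\mathbb E(|\xi_t|^p\mid\mathscr F_{t-1})\le\sigma^p$, where $p$ and $\sigma>0$ are known.

**A3.** The states are uncontrolled: the sequence $(z_t)$ is independent of the seed, and its law does not depend on the strategy.

Each theorem needs one further assumption.

**A4 (stationarity).** The sequence $(z_t)$ is stationary, with $q_i\triangleq\mathbb P(z_1=i)$.

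**A5 (exogeneity).** The horizon $T$ is finite and possibly random. The pair $((z_t),T)$ is independent of the seed, and its law does not depend on the strategy. Assumptions A1 and A2 remain true when this pair is adjoined to every $\mathscr F_t$.

*Remark 1:* The model of [1] satisfies A1–A4 with $p=2$. We do not require nonnegative losses, ergodicity or the Markov property. Assumption A5 holds when the loss noise is independent of the states and the horizon. □

### B. Control strategies

A strategy chooses $u_t$ as an $\mathscr F_{t-1}$-measurable variable. Define the gaps, the regret and the visit counts by

$$\Delta_{i\ell}\triangleq a_{i\ell}-\min_ka_{ik},\qquad R\triangleq\mathbb E\sum_{t=1}^T\Delta_{z_tu_t},\qquad\tau_i\triangleq\sum_{t=1}^T\mathbf 1_{\{z_t=i\}}.$$

Under A4, put $A_{\min}\triangleq\sum_iq_i\min_\ell a_{i\ell}$ and $\Phi_T\triangleq T^{-1}\sum_{t\le T}\xi_t$. Then

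$$\mathbb E\xi_t-A_{\min}=\mathbb E\Delta_{z_tu_t}\ge0,\tag{3}$$

so $R=T(\mathbb E\Phi_T-A_{\min})$ for a deterministic horizon.

## III. MAIN RESULTS

Both theorems concern the strategy of Section IV, which uses only $N$, $\sigma$ and $p$. Let $C_p\triangleq C(p,e)$ be the constant given by (12) in the Appendix. It depends only on $p$, and $C_2\le450$.

**Theorem 1.** *Under A1–A4 there is a constant $C_p'$, depending only on $p$, such that*

$$\sum_{t=1}^\infty\frac{\mathbb E\xi_t-A_{\min}}{t^{1/p}}\le C_p'\,\sigma N^\alpha\sum_{i=1}^Kq_i^{1/p}.\tag{4}$$

*In particular, for $p=2$,*

$$\sum_{T=1,2,4,8,\dots}\sqrt T\,\big(\mathbb E\Phi_T-A_{\min}\big)\le4C_2'\,\sigma\sqrt N\sum_{i=1}^K\sqrt{q_i}.\tag{5}$$

*If A5 also holds, one may take $C_p'=C_p/\alpha$.* ■

By (3), the left side of (4) is at least $T^\alpha(\mathbb E\Phi_T-A_{\min})$ for every $T$. Thus (4) contains the rate in (1) without the factor $\sqrt{\ln N}$. The left side also dominates $\mathbb E\sup_TT^{-1/p}\sum_{t\le T}\Delta_{z_tu_t}$, so this supremum carries no iterated logarithm.

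*Remark 2:* Theorem 1 does not follow by combining the usual gap-free and gap-dependent bounds. Let $K=1$, $p=2$, $\sigma=1$, and let the positive gaps be $\Delta_j=2^{-j}$, $j=1,\dots,N-1$. Consider the schedule that applies control $j$ for $4^j$ steps, in the order $j=1,\dots,N-1$, and then applies the best control. Its regret is $O(\sqrt T)$ at every horizon, and it uses control $j$ only $\Delta_j^{-2}$ times. Yet its sum in (4) has order $N$, whereas the theorem gives $\sqrt N$. □

For a random count $\tau$ define

$$\Psi(\tau)\triangleq\sup_{n=N,N+1,\dots}(N/n)^\alpha\;\mathbb E\min(\tau,n).\tag{6}$$

**Theorem 2.** *Fix any joint law of the states and the horizon. Under A1–A3 and A5, the strategy of Section IV satisfies*

$$R\le C_p\,\sigma\sum_{i=1}^K\Psi(\tau_i).\tag{7}$$

*Conversely, every strategy satisfies*

$$\sup R\ge\frac\sigma6\sum_{i=1}^K\Psi(\tau_i),\tag{8}$$

*where the supremum is over loss models obeying these assumptions. The lower bound holds even if the strategy is told $T$ and all states in advance, and the losses are nonnegative and i.i.d. for each state and control.* ■

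Moving the supremum in (6) inside the expectation gives exactly the summand of (2). Hence (7) is never of larger order than (2). Section V shows that it can be of smaller order.

For the chains considered in [1], the rate has a simpler form.

**Corollary 1.** *Let $(z_t)$ be a stationary Markov chain with all $q_i>0$, let $T$ be deterministic, and put $h_i\triangleq\mathbb P(\tau_i\ge1)$. Under A1–A3 and A5, the minimax value of $\mathbb E\Phi_T-A_{\min}$ lies between $\Lambda/24$ and $C_p\Lambda$, where*

$$\Lambda\triangleq\sigma\sum_{i=1}^Kq_i\min\Big\{1,\Big(\frac{Nh_i}{Tq_i}\Big)^{\alpha}\Big\}.$$

*The strategy of Section IV attains the upper bound.* ■

For an irreducible chain, $h_i\to1$ as $T\to\infty$, so $T^\alpha\Lambda\to\sigma N^\alpha\sum_iq_i^{1/p}$. The right side of (4) is therefore optimal for every such chain, up to a factor depending only on $p$.

## IV. DEFINITION OF THE RANDOMIZED STRATEGY

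We use an index rule in place of mirror descent. Its logarithmic term comes from MOSS [3], and its clipped means follow [6], [7]. Unequal exploration budgets with matching offsets appear in Lattimore's Unbalanced MOSS [15]. We draw the budgets at random, once, in the spirit of the perturbed leader [16]; see [17] for randomly perturbed bandit indices. The new step is the proof that this choice makes the costs of different time scales telescope.

Put $c\triangleq3/\alpha^2$.

1) *Draw independent numbers $\rho_1,\dots,\rho_N$, uniform on $(0,N)$, and keep them fixed.*

2) *At the $n$-th visit to a state, use only the earlier observations in that state and proceed as follows.*

   a) *If $n\le N$, apply control $n$.*

   b) *If $n>N$, let $X_{\ell,1},X_{\ell,2},\dots$ be the losses observed under control $\ell$. Let $m_\ell\in\{1,2,4,\dots\}$ be the largest power of two not exceeding their number. Define*

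$$\hat a_{\ell,m}\triangleq\frac{\sigma}{m^\alpha}\sum_{k=1}^m\psi\Big(\frac{X_{\ell,k}}{\sigma m^{1/p}}\Big).$$

   *Apply a control minimizing the following index, with ties broken by the smallest label:*

$$I_\ell(n)\triangleq\hat a_{\ell,m_\ell}+\frac{\sigma}{m_\ell^\alpha}\ln\frac{\rho_\ell m_\ell}{n}+c\,\sigma\Big(\frac{\rho_\ell}{n}\Big)^{\alpha}.\tag{9}$$

*Remark 3:* The estimate $\hat a_{\ell,m}$ is the mean of $m$ losses clipped at $\pm\sigma m^{1/p}$. The second term of (9) encourages control $\ell$ until it has about $n/\rho_\ell$ observations. Among controls that cannot yet be distinguished, the third term favors those with small $\rho_\ell$. Since this preference is random, a fixed loss matrix cannot arrange for a costly control to be favored at every scale. □

## V. EXAMPLES

The comparisons below are analytic. We take $p=2$ and $\sigma=1$, and assume A5.

*Example 1 (a slow stationary chain).* Let the chain start uniformly on a cycle of $K$ states. At each step it advances with probability $1/T$ and otherwise stays. The expected number of visited states is at most 2, so $h_i\le2/K$. Corollary 1 gives excess mean loss $O(\sqrt{N/T})$ for every $K$, whereas (1) gives $\sqrt{2KN\ln N/T}$. This gain can also be obtained from (2). The next two cannot.

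*Example 2 (polynomial discounting).* Let $K=1$ and $\mathbb P(T\ge t)=t^{-1/2}$. Then $\sqrt n\le\mathbb E\min(T,n)\le2\sqrt n$, so the minimax regret has order $\sqrt N$. Bound (2) is infinite, because $\mathbb E\sqrt T=\infty$. A bound on squared regrets combined with the Cauchy–Schwarz inequality is also infinite, because $\sum_t\mathbb P(T\ge t)^2=\infty$.

*Example 3 (a nonstationary chain with a deterministic horizon).* Let $N=2$, $L\ge1$, $D=4^{L+1}$, $M=D^3$ and $T=D^4$. The chain starts at the head of one of $L$ disjoint paths, choosing path $k$ with probability $2^{-k}/(1-2^{-L})$. Path $k$ has $4D^2$ states, each with a geometric holding time of mean $(T-4^kM)/(4D^2)$. All paths lead to one cycle of $M$ states, which is traversed deterministically.

Given $k$, the time spent on the path has mean $T-4^kM$ and variance at most $M^2/4$. By Chebyshev's inequality, each cycle state has $\tau_i\ge4^k-1$ with conditional probability at least $3/4$. Consequently

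$$\mathbb E\min\{\tau_i,\sqrt{2\tau_i}\}\ge3L/4,$$

and the sum in (2) is $\Omega(T^{3/4}\ln T)$.

For a cycle state we also have $\mathbb E(\tau_i\mid k)\le4^k+3/2\le2\cdot4^k$. Thus

$$\mathbb E\min(\tau_i,n)\le\sum_k2^{1-k}\min(2\cdot4^k,n)=O(\sqrt n).$$

Since $\mathbb E\min(\tau_i,2)\ge3/2$, it follows that $\Psi(\tau_i)=\Theta(1)$. At most $4D^2$ path states are visited, so together they contribute at most

$$\mathbb E\sum_{i\text{ on a path}}\sqrt{2\tau_i}\le\sqrt{8D^2T}=\sqrt8\,M.$$

The minimax regret is therefore $\Theta(T^{3/4})$, and (2) loses a factor of order at least $\ln T$.

## VI. CONCLUSIONS

One strategy, which knows neither the chain nor the horizon, satisfies a summed form of the Nazin–Miller bound without the logarithmic factor. For exogenous states and horizons, it is minimax for each of their laws up to a factor depending only on $p$.

The improvement concerns orders of magnitude. Our constants are large, and for one prescribed horizon and moderate $N$, bound (1) can be much smaller numerically. The strategy also needs $\sigma$ and $p$, and it relies on constant mean losses. We leave open whether (4) can be attained for nonnegative losses with unknown $\sigma$, and whether a mirror descent algorithm attains it.

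## APPENDIX

By scaling, we take $\sigma=1$. In parts A and B we fix a state and omit its index, and $m$ ranges over $1,2,4,\dots$. The strategy is run for infinitely many steps.

Let $\Delta(n)$ be the gap of the control applied at the $n$-th visit, with $\Delta(n)=0$ if that visit never occurs. Define the normalized errors

$$\varepsilon_{\ell,m}\triangleq m^\alpha(\hat a_{\ell,m}-a_\ell)=\sum_{k=1}^m\big[\psi(m^{-1/p}X_{\ell,k})-m^{-1/p}a_\ell\big].$$

If control $\ell$ is used fewer than $m$ times in this state, we set $\exp(\theta\varepsilon_{\ell,m})\triangleq0$ for either sign of $\theta$.

### A. Two lemmas

**Lemma 1.** *Let $|\theta|\ge1$ and $d_\theta\triangleq\max\{|\theta|,\,e^{|\theta|}-1-|\theta|\}$, so that $d_{\pm1}=1$. For every set $S$ of controls and all fixed powers of two $(m_\ell)_{\ell\in S}$,*

$$\mathbb E\Big[\prod_{\ell\in S}\exp(\theta\varepsilon_{\ell,m_\ell})\,\Big|\,\mathscr F_0\Big]\le\exp(d_\theta|S|).$$

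*Under A5 this also holds with the states and the horizon adjoined to $\mathscr F_0$.*

*Proof.* We first show that

$$e^{\theta\psi(x)}\le1+\theta x+d_\theta|x|^p\qquad\text{for all real }x.$$

Since $\psi$ is odd, we may assume $\theta\ge1$. For $|x|\le1$, the power series gives $e^{\theta x}\le1+\theta x+(e^\theta-1-\theta)x^2$, and $x^2\le|x|^p$. For $x\ge1$, the left side is constant and the right side increases. For $x<-1$, the left side is below 1 and the right side is at least 1.

Suppose that control $\ell\in S$ is applied in the fixed state at time $t$, and put $\lambda=m_\ell^{-1/p}$. By A1, A2 and the inequality $1+y\le e^y$, the factor

$$\exp\big\{\theta[\psi(\lambda\xi_t)-\lambda a_\ell]-d_\theta/m_\ell\big\}$$

has conditional mean at most 1 given $\mathscr F_{t-1}$.

Multiply these factors over the first $m_\ell$ uses of each $\ell\in S$, in order of time. Each time contributes at most one factor, and the choice of that factor is predictable. The product is therefore a nonnegative supermartingale starting at 1. Fatou's lemma applied to its limit gives the claim. ▲

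The next lemma is deterministic. It is the reason why the number of time scales does not enter the bounds.

**Lemma 2.** *Let $\Delta_\ell,Y_\ell\ge0$ for $\ell=1,\dots,N$, and let $\Delta_{\ell^*}=0$. There is a function $\bar s(x)\ge0$ with $\int_0^\infty\bar s(x)\,dx\le(4\ln3)Y_{\ell^*}$ such that, for all $s,x>0$, the inequality*

$$\min_{j:\,\Delta_j>x}\big(\tfrac34s\Delta_j+Y_j\big)<\min_{\ell:\,\Delta_\ell\le x}\big(s\Delta_\ell+Y_\ell\big)\tag{10}$$

*implies $s<\bar s(x)$.*

*Proof.* The function $\varphi(x)=\min\{Y_\ell:\Delta_\ell\le x\}$, $x\ge0$, is a nonincreasing, right-continuous step function with values in $[0,Y_{\ell^*}]$. Let its downward jumps have sizes $\nu_k$ and positions $x_k>0$. Then $\sum_k\nu_k\le Y_{\ell^*}$.

Suppose that (10) holds, and let $j$ attain the left minimum. We have $Y_j\ge\varphi(\Delta_j)$, and the right side of (10) is at most $sx/4+\varphi(x/4)$. Hence

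$$\frac s4(3\Delta_j-x)<\varphi(x/4)-\varphi(\Delta_j)=\sum_{k:\,x/4<x_k\le\Delta_j}\nu_k.$$

Every $k$ in this sum satisfies $\Delta_j\ge\max(x_k,x)$. Therefore

$$s<\bar s(x)\triangleq\sum_{k:\,x<4x_k}\frac{4\nu_k}{3\max(x_k,x)-x}.$$

The integral of the $k$-th term is

$$\nu_k\int_0^{x_k}\frac{4\,dx}{3x_k-x}+\nu_k\int_{x_k}^{4x_k}\frac{2\,dx}{x}=\nu_k\big(4\ln\tfrac32+2\ln4\big)=4\nu_k\ln3.$$

Summing over $k$ completes the proof. ▲

### B. The bound for one state

Write $\rho=(\rho_1,\dots,\rho_N)$ and let $b\ge1$. Call a probability measure $Q\ll\mathbb P$ *$b$-regular* if, under $Q$, the $\rho_\ell$ are independent and uniform on $(0,N)$, and

$$\mathbb E_Q\Big[\prod_{\ell\in S}\exp(\theta\varepsilon_{\ell,m_\ell})\,\Big|\,\rho\Big]\le b^{|S|}\tag{11}$$

for $\theta=\pm1$, all $S$, and all fixed powers of two $m_\ell$. By Lemma 1, $\mathbb P$ is $e$-regular.

Put $B\triangleq2b\,\Gamma(1+1/\alpha)$ and

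$$C(p,b)\triangleq\frac2\alpha+\frac{4p\,b^{1/p}}{\alpha^2(1-2^{-\alpha})}+\frac{4c\ln3}{\alpha(1+\alpha)}\Big(1+\frac{pB^\alpha}{c}\Big)^{1+1/\alpha}.\tag{12}$$

For $p=2$ and $b=e$ we have $c=12$ and $B=4e$. The three terms are then at most $4$, $181$ and $262$.

**Proposition 1.** *There are numbers $r_n\ge0$, depending only on the gaps and on $N,p,b$, such that $r_n=2$ for $n\le N$,*

$$\sum_{n=1}^\infty n^{-1/p}r_n\le C(p,b)N^\alpha,\tag{13}$$

*and every $b$-regular $Q$ satisfies*

$$\mathbb E_Q\sum_{k=1}^n\Delta(k)\le\sum_{k=1}^nr_k\qquad\text{for all }n.\tag{14}$$

*Proof.* We use the elementary bound

$$\sum_{1\le n\le y}n^{-1/p}\le y^\alpha/\alpha.\tag{15}$$

All gaps are at most 2. Thus $r_n=2$ covers the first $N$ visits and contributes at most $2N^\alpha/\alpha$ to (13).

Suppose that control $j$ is applied at a visit $n>N$, with $m_j=m$. Say that the visit is of *type I* if

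$$m^{-\alpha}\big(\varepsilon_{j,m}+\ln(\rho_jm/n)\big)\le-\Delta_j/4,\tag{16}$$

and of *type II* otherwise. We construct sequences $r_n'$ and $r_n''$ for the two types and set $r_n=r_n'+r_n''$ for $n>N$. Below, $\mathbb P$ and $\mathbb E$ refer to $\rho$ and to auxiliary variables, whose joint law does not depend on $Q$.

*Step 1: visits of type I.* For a given pair $(j,m)$, at most $m$ visits apply $j$ with $m_j=m$. If one of them is of type I and occurs by visit $n$, then (16) gives

$$\exp(-\varepsilon_{j,m})\ge\rho_jm\,e^{m^\alpha\Delta_j/4}/n.$$

By Markov's inequality and (11), the $Q$-probability of this event given $\rho$ is at most

$$\min\Big\{1,\frac{bn}{\rho_jm}e^{-m^\alpha\Delta_j/4}\Big\}=\mathbb P(\eta_{j,m}\le n\mid\rho),\qquad\eta_{j,m}\triangleq\frac{U\rho_jm}{b}e^{m^\alpha\Delta_j/4}.$$

Here $U$ is uniform on $(0,1)$ and independent of $\rho$. Define

$$r_n'\triangleq\sum_{j,m}m\Delta_j\,\mathbb P\big(\max\{N+1,\lceil\eta_{j,m}\rceil\}=n\big).$$

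The expected sum of gaps over type I visits up to $n$ is then at most $\sum_{k\le n}r_k'$.

Since $\mathbb EU^{-1/p}=1/\alpha$ and $\mathbb E\rho_j^{-1/p}=N^{-1/p}/\alpha$,

$$\sum_nn^{-1/p}r_n'\le\sum_{j,m}m\Delta_j\,\mathbb E\eta_{j,m}^{-1/p}=\frac{b^{1/p}}{\alpha^2N^{1/p}}\sum_{j,m}m^\alpha\Delta_j\,e^{-m^\alpha\Delta_j/(4p)}.$$

For a fixed $j$, the intervals $(2^{-\alpha}m^\alpha\Delta_j,\;m^\alpha\Delta_j]$ are disjoint. Comparison with $\int_0^\infty e^{-y/(4p)}dy$ bounds the sum over $m$ by $4p/(1-2^{-\alpha})$. Summing over $j$ gives $N^\alpha$ times the second term of (12).

*Step 2: a joint tail bound for the indices.* Fix $n>N$ and put $s=n^\alpha$. With $v_{\ell,m}=\rho_\ell m/n$, define

$$W_\ell\triangleq\sup_m\,v_{\ell,m}^{-\alpha}\big(\varepsilon_{\ell,m}+\ln v_{\ell,m}\big)_+.$$

The supremum is over those $m$ for which control $\ell$ is eventually used at least $m$ times, and is zero if there are none. Write $a_*=\min_\ell a_\ell$. If visit $n$ occurs, then (9) gives

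$$s\,(I_\ell(n)-a_*)\le s\Delta_\ell+\rho_\ell^\alpha(W_\ell+c)\qquad\text{for all }\ell.\tag{17}$$

For $w>0$,

$$\mathbf 1_{\{W_\ell>w\}}\le\sum_mv_{\ell,m}\,e^{-wv_{\ell,m}^\alpha}\exp(\varepsilon_{\ell,m}).\tag{18}$$

The intervals $(v_{\ell,m}/2,\,v_{\ell,m}]$ are disjoint as $m$ varies, so

$$b\sum_mv_{\ell,m}\,e^{-wv_{\ell,m}^\alpha}\le2b\int_0^\infty e^{-wv^\alpha}dv=Bw^{-1/\alpha}.\tag{19}$$

Let $V_1,\dots,V_N$ be positive i.i.d. variables, independent of $\rho$, with $\mathbb P(V_\ell>w)=\min\{1,Bw^{-1/\alpha}\}$ for $w>0$. Their mean is $pB^\alpha$. For every $S$ and all real thresholds $w_\ell$ depending only on $\rho$,

$$Q\big(W_\ell>w_\ell\text{ for all }\ell\in S\mid\rho\big)\le\prod_{\ell\in S}\mathbb P(V_\ell>w_\ell\mid\rho).\tag{20}$$

To see this, discard the controls whose factor on the right equals 1. Multiply (18) over the remaining controls, expand the product, apply (11) to each term, and use (19). Independence of the $W_\ell$ is not needed.

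*Step 3: reduction to inequality (10).* Fix $x>0$ and let $S=\{\ell:\Delta_\ell\le x\}$. Let $E(n,x)$ be the event that visit $n$ occurs, is of type II, and has $\Delta(n)>x$. We may assume that some control lies outside $S$, since otherwise this event is empty.

On $E(n,x)$ the applied control $j$ lies outside $S$ and violates (16). Thus

$$s\,(I_j(n)-a_*)>\tfrac34s\Delta_j+c\rho_j^\alpha\ge J\triangleq\min_{k\notin S}\big(\tfrac34s\Delta_k+c\rho_k^\alpha\big).$$

As $j$ minimizes the index, (17) gives $J<s\Delta_\ell+\rho_\ell^\alpha(W_\ell+c)$ for all $\ell\in S$. Put

$$Y_\ell\triangleq\rho_\ell^\alpha(V_\ell+c)\quad(\ell=1,\dots,N),\qquad Z\triangleq\min_{\ell\in S}(s\Delta_\ell+Y_\ell).$$

Since $J$ is a function of $\rho$, inequality (20) yields $Q(E(n,x))\le\mathbb P(J<Z)$.

We now replace $c\rho_k^\alpha$ by $Y_k$ in the definition of $J$. For $y>0$,

$$\mathbb P(Y_k<y\mid V_k)=\min\Big\{1,\frac1N\Big(\frac y{V_k+c}\Big)^{1/\alpha}\Big\}\ge\Big(1+\frac{V_k}c\Big)^{-1/\alpha}\mathbb P(c\rho_k^\alpha<y).$$

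By Jensen's inequality, for all real $y$,

$$\mathbb P(Y_k<y)\ge\kappa^{-1}\,\mathbb P(c\rho_k^\alpha<y),\qquad\kappa\triangleq(1+pB^\alpha/c)^{1/\alpha}.\tag{21}$$

Also, for any numbers $g_k\in[0,1]$,

$$1-\prod_k\Big(1-\frac{g_k}\kappa\Big)=\sum_k\frac{g_k}\kappa\prod_{l<k}\Big(1-\frac{g_l}\kappa\Big)\ge\frac1\kappa\Big[1-\prod_k(1-g_k)\Big].\tag{22}$$

The pairs $(\rho_k,V_k)$ with $k\notin S$ are independent of each other and of $Z$. Condition on $Z$, and apply (21) and (22) with $g_k=\mathbb P(c\rho_k^\alpha<Z-\frac34s\Delta_k\mid Z)$. This gives

$$Q(E(n,x))\le\kappa\,\mathbb P\Big(\min_{k\notin S}\big(\tfrac34s\Delta_k+Y_k\big)<Z\Big)\le\kappa\,\mathbb P\big(n^\alpha<\bar s(x)\big).$$

Here $\bar s$ is the function of Lemma 2 for the vector $(Y_\ell)$. The law of this vector does not depend on $n$ or $x$.

*Step 4: summation over all scales.* For $n>N$ define

$$r_n''\triangleq\kappa\int_0^\infty\mathbb P\big(n^\alpha<\bar s(x)\big)\,dx.$$

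The type II contribution to $\mathbb E_Q\Delta(n)$ equals $\int_0^\infty Q(E(n,x))\,dx$, which is at most $r_n''$. By (15) and Lemma 2,

$$\sum_{n>N}n^{-1/p}r_n''\le\frac\kappa\alpha\,\mathbb E\int_0^\infty\bar s(x)\,dx\le\frac{4\kappa\ln3}{\alpha}\,\mathbb EY_{\ell^*}=\frac{4\kappa\ln3}{\alpha}\cdot\frac{N^\alpha(pB^\alpha+c)}{1+\alpha}.$$

This is $N^\alpha$ times the third term of (12). ▲

### C. Proof of Theorem 1

States with $q_i=0$ are almost surely never visited. Fix a state $i$ with $q_i>0$ and put

$$H\triangleq\max\Big\{q_i,\;\sup_{t\ge1}\frac1t\sum_{k=1}^t\mathbf 1_{\{z_k=i\}}\Big\}.$$

The maximal ergodic inequality [18, Ch. 1] states that a nonnegative stationary sequence $(f_k)$ satisfies $\mathbb P(\sup_tt^{-1}\sum_{k\le t}f_k>y)\le\mathbb Ef_1/y$ for $y>0$. Hence $\mathbb P(H>y)\le q_i/y$ for $y\ge q_i$. Integration gives

$$q_i^\beta\le\mathbb EH^\beta\le\frac{q_i^\beta}{1-\beta},\qquad0<\beta<1.\tag{23}$$

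Define $dQ=G\,d\mathbb P$ with $G\triangleq H^{1/p}/\mathbb EH^{1/p}$. By A3, $G$ is independent of $\rho$. Thus $\rho$ keeps its law under $Q$, and $\mathbb E_Q(\,\cdot\mid\rho)=\mathbb E(G\,\cdot\mid\rho)$.

Take the conjugate exponents $\gamma=(p+1)/2$ and $\theta=(p+1)/(p-1)$. By (23),

$$\mathbb EG^\gamma\le(1-\gamma/p)^{-1}=2/\alpha.$$

Hölder's inequality and Lemma 1 give

$$\mathbb E\Big[G\prod_{\ell\in S}\exp(\pm\varepsilon_{\ell,m_\ell})\,\Big|\,\rho\Big]\le(2/\alpha)^{1/\gamma}\exp(d_\theta|S|/\theta).$$

So $Q$ is $b$-regular with $b=(2/\alpha)\exp(d_\theta/\theta)$, which depends only on $p$. Under A5, $G$ is measurable with respect to the enlarged $\mathscr F_0$, and Lemma 1 directly gives $b=e$.

If the $n$-th visit to $i$ occurs at time $t$, then $n/t\le H$. Therefore

$$\mathbb E\sum_tt^{-1/p}\mathbf 1_{\{z_t=i\}}\Delta_{iu_t}\le\mathbb EH^{1/p}\cdot\sum_nn^{-1/p}\,\mathbb E_Q\Delta(n).$$

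The weights $n^{-1/p}$ decrease to zero. Summation by parts, (14) and (13) bound the last sum by $C(p,b)N^\alpha$. By (23), $\mathbb EH^{1/p}\le q_i^{1/p}/\alpha$. Summing over $i$ and using (3) proves (4) with $C_p'=C(p,b)/\alpha$.

Finally, the left side of (5) equals

$$\sum_t(\mathbb E\xi_t-A_{\min})\sum_{k\ge0:\,2^k\ge t}2^{-k/2}.$$

The inner sum is at most $4t^{-1/2}$, which proves (5). ▲

### D. Proof of Theorem 2

*Upper bound.* Fix $i$. By A5 and Lemma 1, each measure $\mathbb P(\,\cdot\mid\tau_i=n)$ with $\mathbb P(\tau_i=n)>0$ is $e$-regular. Proposition 1 gives the same sequence $(r_k)$ for all these measures. The regret in state $i$ is therefore at most

$$\mathbb E\sum_{k\le\tau_i}r_k=\sum_kr_k\,\mathbb P(\tau_i\ge k).$$

For $k>N$, definition (6) gives

$$\mathbb P(\tau_i\ge k)\le\frac{\mathbb E\min(\tau_i,k)}k\le\Psi(\tau_i)\,N^{-\alpha}k^{-1/p}.$$

Since $\sum_{k\le N}k^{-1/p}\ge N^\alpha$, the terms with $k\le N$ sum to

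$$2\,\mathbb E\min(\tau_i,N)\le2\Psi(\tau_i)\le\Psi(\tau_i)\,N^{-\alpha}\sum_{k\le N}k^{-1/p}r_k.$$

Now (13) bounds the regret in state $i$ by $C_p\Psi(\tau_i)$. This proves (7).

*Lower bound.* We hide one good control at random, as in [19], and use rare large losses, as in [6]. Fix integers $n_i\ge N$ and put $\pi_i=(N-1)/n_i$. Choose $\ell_1,\dots,\ell_K$ independently and uniformly among the controls.

In state $i$, control $\ell_i$ has loss zero. Every other control has loss $\pi_i^{-1/p}\mathbf 1_{\{U_t\le\pi_i\}}$, where the $U_t$ are i.i.d. uniform on $(0,1)$ and independent of everything else. Each choice of $(\ell_i)$ gives an admissible model, with positive gaps $\pi_i^\alpha$ in state $i$.

Fix $i$, and condition on the states, the horizon and $(\ell_j)_{j\ne i}$. Let $\mathbb P_\ell$ correspond to $\ell_i=\ell$. Let $\mathbb P_0$ correspond to the model in which all $N$ controls in state $i$ have the random loss.

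Run the models with the same seed and the same $(U_t)$. The runs in models $\ell$ and $0$ agree until control $\ell$ produces a nonzero loss in state $i$ in model $0$. Hence, for $k\le\tau_i$,

$$\begin{aligned}\mathbb P_\ell(\ell\text{ is applied at visit }k)\le{}&\mathbb P_0(\ell\text{ is applied at visit }k)\\&+\mathbb P_0(\ell\text{ gave a nonzero loss at an earlier visit}).\end{aligned}$$

The right sides sum over $\ell$ to at most $1+(k-1)\pi_i$. On average over $\ell_i$, a suboptimal control is thus applied at visit $k$ with probability at least

$$1-\frac{1+(k-1)\pi_i}{N}=\Big(1-\frac1N\Big)\Big(1-\frac{k-1}{n_i}\Big).$$

The average regret in state $i$ is consequently at least

$$\pi_i^\alpha\Big(1-\frac1N\Big)\sum_{k=1}^{n_i}\mathbb P(\tau_i\ge k)\Big(1-\frac{k-1}{n_i}\Big)\ge\frac12\Big(1-\frac1N\Big)^{1+\alpha}\Big(\frac N{n_i}\Big)^\alpha\mathbb E\min(\tau_i,n_i).$$

The last step is Chebyshev's sum inequality: both factors in the sum are nonincreasing, and the second has average at least $1/2$. The numerical coefficient is at least $2^{-5/2}>1/6$.

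Sum over $i$. Some choice of $(\ell_i)$ has regret at least the average. Taking the supremum over $(n_i)$ proves (8). ▲

### E. Proof of Corollary 1

Fix a state and omit its index. Put

$$\mu\triangleq\frac{Tq}h=\mathbb E(\tau\mid\tau\ge1)\ge1,\qquad\Psi_0\triangleq Tq\min\{1,(N/\mu)^\alpha\}.$$

By Theorem 2, it suffices to show that $\Psi_0/4\le\Psi(\tau)\le\Psi_0$.

Clearly $\Psi(\tau)\le\mathbb E\tau=Tq$. Since $\min(\tau,n)\le n^\alpha\tau^{1/p}$, Jensen's inequality conditional on $\tau\ge1$ also gives

$$\Psi(\tau)\le N^\alpha h\mu^{1/p}=Tq\,(N/\mu)^\alpha.$$

For the lower bound, let $\Pi$ be the transition matrix and put $g=\sum_{k=0}^{T-1}(\Pi^k)_{ii}$. Stationarity and the Markov property give $\mathbb E\tau^2\le2Tqg$.

By the strong Markov property at the first visit, the expected number of visits up to time $2T$ is at least $hg$. By stationarity it equals $2Tq$. Hence $g\le2\mu$ and $\mathbb E\tau^2\le4\mu Tq$.

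Take $n=\max\{N,\lceil2\mu\rceil\}\le\max\{N,3\mu\}$. The inequality $\min(\tau,n)\ge\tau-\tau^2/(4n)$ gives $\mathbb E\min(\tau,n)\ge Tq/2$. Since $\alpha\le1/2$,

$$\Psi(\tau)\ge\frac{Tq}2\Big(\frac Nn\Big)^\alpha\ge\frac{\Psi_0}{2\sqrt3}\ge\frac{\Psi_0}4.$$

This proves the corollary. ▲
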